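# Efficient omnibus sensitivity analysis of externally controlled trials, simultaneously over unbounded and covariate-dependent tilts

Claude

*Autonomous unpublished manuscript*

## Abstract

Conclusions from an externally controlled trial rest on untestable assumptions about the external controls and about intercurrent events. Gao, Zhang and Yang (2025) relax these assumptions through three exponential tilts and study an efficient estimator at each fixed value of the tilts. We prove a simultaneous version of their main theorem, in which the tilts may be arbitrarily strong and may vary with the covariates over an infinite-dimensional class. The answer depends on an exponent $\alpha$ describing how much mass a bounded outcome places near its unknown conditional endpoints. For $\alpha<2$, a truncated one-step estimator is efficient and satisfies a functional central limit theorem, provided the outcome law is learned faster than $N^{-\alpha/4}$ and the propensity errors satisfy second-order conditions. Neither exponent can be improved. We determine the minimax risk, up to constants, at every tilt strength and every accuracy of the nuisance fits, and we show that uniform root-$N$ estimation is impossible for $\alpha\ge2$. We also restore two terms missing from the original remainder bound.

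## 1 Introduction

### 1.1 Why consider all sensitivity parameters at once

A single-arm trial has no concurrent controls, and outcomes after an intercurrent event are often unobserved. Gao, Zhang and Yang (2025), henceforth GZY, address both problems with a sensitivity parameter $\gamma\in\mathbb R^3$. Their main result (their Theorem 4) expands a one-step estimator of the treatment effect $\tau(\gamma)$ at a fixed $\gamma$.

In practice the analyst scans many values of $\gamma$, calibrates some of them on the same data, and searches for the point at which the conclusion changes. The selection bias may also differ between types of patients. These uses call for a guarantee that holds simultaneously, without a prior bound on the strength of the bias.

### 1.2 Considerations with strong tilts

Three difficulties arise. First, the constants in a fixed-parameter argument can grow exponentially with $|\gamma|$. Second, a strong tilt concentrates near an endpoint of the conditional outcome law, and one observation beyond the fitted endpoint can make the one-step estimator diverge. Third, the external controls are tilted twice, and the two tilts may act on different scales or in opposite directions.

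### 1.3 Fixed-parameter and simultaneous sensitivity analysis

Our main result, Theorem 2, gives an efficient expansion that is uniform over unbounded classes of sensitivity functions $\gamma(X)$. If the outcome law is fitted with error $\varepsilon_Y$, its contribution to the remainder is $\Lambda^{\alpha-1}\varepsilon_Y^2$ for tilts up to size $\Lambda$, and $\varepsilon_Y^{2/\alpha}$ for unrestricted tilts. Bounded discrete outcomes, and densities bounded above and below on an interval, have $\alpha=1$. For them the usual $N^{-1/4}$ rate suffices for the entire sensitivity analysis, from ignorability to the worst-case bounds. Theorems 3 and 4 show that every term in the rate, and the restriction $\alpha<2$, is necessary.

Section 2 reviews earlier work. Section 3 sets up the model and treats bounded tilts with possibly unbounded outcomes. Section 4 contains the main results, Section 5 gives confidence bands that remain valid after calibration, and Section 6 concludes. The proofs are in the Appendix.

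## 2 Related Works

Tilting models for sensitivity analysis go back to Robins, Rotnitzky and Scharfstein (2000); see also Franks, D'Amour and Feller (2020). Nabi et al. (2024) analyse a cross-fitted one-step estimator for a single tilt at a fixed parameter value. Under Hölder smoothness, higher-order influence functions weaken the rate conditions for a fixed single-tilt mean (Robins et al., 2008; Liu et al., 2017). We assume no smoothness. We use cross-fitting as in Chernozhukov et al. (2018), and multiplier bands as Kennedy (2019) does for a bounded range of intervention parameters.

The closest work on growing tilts is Schindl, Shen and Kennedy (2024). They tilt a treatment density on a known interval by a scalar $\delta$ and show that the effective sample size falls to $N/\delta$. Here the tilted variable is the outcome itself, which is why root-$N$ inference can survive at all strengths. In addition, our supports are unknown and our tilts are nested and function-valued. Strong tilting is related to endpoint estimation by high-order moments (Girard, Guillou and Stupfler, 2012) and to softmax smoothing of irregular functionals (Whitehouse et al., 2025). A change of regime at exponent two is familiar from endpoint estimation (Hall, 1982).

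Our optimality statement uses the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). Jin and Syrgkanis (2025) show that product and squared nuisance errors are unavoidable for a wide class of fixed functionals, and we use mixture constructions of the same kind. To our knowledge, the dependence on tilt strength, the exponent $2/\alpha$, and efficient inference over unbounded classes of tilts are new.

## 3 Single-arm trial data with external controls: bounded tilts

We observe $N$ independent copies of $V=(X,S,R,RY)$. Here $X$ contains the covariates, $S=1$ marks treated trial participants, $S=0$ marks external controls, and $R=1$ marks the absence of an intercurrent event. For $s=0,1$, write
$$\pi_S=P(S=1\mid X),\qquad q_S=\frac{\pi_S}{1-\pi_S},\qquad \pi_s=P(R=1\mid X,S=s).$$
Let $Q_s$ be the law of $Y$ given $X$, $S=s$ and $R=1$. We write $Qf=\int f\,dQ$ and $\langle u\rangle=1+|u|$. The norm $\|\cdot\|$ is that of $L_2(P)$, with fitted functions held fixed. Tilting a law by $u$ means reweighting it in proportion to $e^{uy}$.

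**Model 1 (Tilting model of GZY, with covariate-dependent parameters).** Let $\gamma=(\gamma_S,\gamma_0,\gamma_1)$ be a function of $X$. Given $X$, $S=s$ and $R=0$, the potential outcome $Y(s)$ has law $Q_s$ tilted by $\gamma_s(X)$. Given $X$ and $S=1$, the law of $Y(0)$ is its law given $X$ and $S=0$, tilted by $\gamma_S(X)$.

For a law $Q$, a probability $\pi$ and numbers $\lambda,\theta$, Table 1 defines the quantities we need.

**Table 1. Notation.**

| Quantity | Definition |
|---|---|
| Tilted moments | $c(u)=Qe^{uy}$, $b(u)=Q(ye^{uy})$, $\mu(u)=b(u)/c(u)$ |
| Weights | $w_u(y)=e^{uy}/c(u)$, $g_u(y)=\partial_uw_u(y)=\{y-\mu(u)\}w_u(y)$ |
| Interaction | $D=\log\dfrac{c(\lambda+\theta)}{c(\lambda)c(\theta)}=\displaystyle\int_0^\lambda\{\mu(\theta+u)-\mu(u)\}\,du$ |
| Mixing weight | $\operatorname{logit}\omega=D-\operatorname{logit}\pi$ |
| Nested mean | $m=(1-\omega)\mu(\lambda)+\omega\mu(\lambda+\theta)$ |
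| Gap | $a=\mu(\lambda+\theta)-\mu(\lambda)$, $B=\omega(1-\omega)a$ |
| Outcome score | $k=(1-\omega)g_\lambda+\omega g_{\lambda+\theta}+BI$, where $I=\int_0^\lambda(g_{\theta+u}-g_u)\,du$ |
| Correction | $\psi=Rk(Y)/\pi-B(R-\pi)/\{\pi(1-\pi)\}$ |

The number $m$ is the mean obtained by mixing $Q$ with its $\theta$-tilt, in proportions $\pi$ and $1-\pi$, and then tilting the mixture by $\lambda$. Since $g_u$ is the influence function of $\mu(u)$, the chain rule shows that $\psi$ is the influence function of $m$.

Let $(m_1,\psi_1)$ correspond to $(\pi,Q,\lambda,\theta)=(\pi_1,Q_1,0,\gamma_1)$, and $(m_0,\psi_0)$ to $(\pi_0,Q_0,\gamma_S,\gamma_0)$. Under Model 1, the average treatment effect in the trial and its efficient influence function are
$$\tau(\gamma)=E(m_1-m_0\mid S=1),\qquad \phi_\gamma=\frac{Z_\gamma-S\tau(\gamma)}{P(S=1)},$$
where
$$Z_\gamma=S(m_1+\psi_1-m_0)-(1-S)q_S\psi_0 .$$
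For constant $\gamma$ these are Theorems 2 and 3 of GZY in different notation. The calculation is conditional on $X$, so it applies equally to functions $\gamma(X)$.

Split the sample into a fixed number of folds of comparable size. For each fold, fit $(\widehat\pi_S,\widehat\pi_s,\widehat Q_s)$ on the remaining folds and substitute the fits into $Z_\gamma$. With $\mathbb P_N$ the sample average, the one-step estimator is
$$\widehat\tau(\gamma)=\mathbb P_N\widehat Z_\gamma\big/\mathbb P_NS. \tag{1}$$

Let $\mathcal G$ be a class of sensitivity functions. For a constant $\beta\in(0,1/4]$, put $\rho(u)=\operatorname{sign}(u)(1-\langle u\rangle^{-\beta})$, applied coordinatewise. This map compresses $\mathbb R$ into $(-1,1)$. Define
$$J(\eta)=\int_0^\eta\sup_\nu\{1+\log \mathcal N(v,\rho\circ\mathcal G,L_2(\nu))\}^{1/2}\,dv,$$
where $\mathcal N$ is the covering number and $\nu$ ranges over finitely supported covariate laws.

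**Assumption 1 (Overlap).** The three propensities and their fits lie in $[\kappa,1-\kappa]$ for some $\kappa>0$.

**Assumption 2 (Sensitivity class).** $J(1)<\infty$, and every member of $\mathcal G$ is a pointwise limit of a sequence from one countable subclass.

**Assumption 3 (Propensity errors).** $\|\widehat\pi_S-\pi_S\|=O_P(\varepsilon_S)$ and $\|\widehat\pi_s-\pi_s\|=O_P(\varepsilon_s)$, where $\varepsilon_S,\varepsilon_0,\varepsilon_1\to0$.

For every $\beta$, Assumption 2 allows each coordinate of $\gamma$ to range over all constants, all linear functions of $X\in\mathbb R^d$, or all monotone functions of one covariate. It also allows a Hölder ball on $[0,1]^d$ of smoothness above $d/2$. These facts follow from van der Vaart and Wellner (1996, Lemma 2.6.18 and Theorems 2.6.7, 2.7.1 and 2.7.5).

The propensities enter our bounds through
$$\Pi(\varepsilon)=\varepsilon_0^2+\varepsilon_S(\varepsilon_0+\varepsilon)+\varepsilon_1\varepsilon .$$

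**Theorem 1 (Bounded tilts).** *Suppose Assumptions 1–3 hold and $\mathcal G$ takes values in $[-\Lambda,\Lambda]^3$ for a fixed $\Lambda$. Suppose $Qe^{(4\Lambda+2)|y|}\le C_0$ for all true and fitted conditional laws. Let $M_\gamma(X)$ be the sum of $|\widehat b-b|+|\widehat c-c|$ at the tilts $\gamma_S,\gamma_0,\gamma_S+\gamma_0$ for $Q_0$ and at $\gamma_1$ for $Q_1$. If $\|\sup_{\mathcal G}M_\gamma\|=O_P(\varepsilon_M)$ with $\varepsilon_M\to0$, then*
$$\sup_{\gamma\in\mathcal G}|\widehat\tau(\gamma)-\tau(\gamma)-\mathbb P_N\phi_\gamma|=O_P\{\varepsilon_M^2+\Pi(\varepsilon_M)\}+o_P(N^{-1/2}).$$

Theorem 1 uses standard methods. When $\mathcal G$ is a single constant, it is a corrected, cross-fitted form of the theorem of GZY.

**Remark 1 (Two missing terms).** The terms $\varepsilon_0^2$ and $\varepsilon_S\varepsilon_0$ do not appear in the bound of GZY. Suppose that only $\pi_0$ is fitted incorrectly, so that their bound is zero. The conditional bias is then $\pi_S$ times the first-order Taylor remainder of $\pi\mapsto m$. If $\gamma_S\gamma_0\ne0$ and $Q_0$ is nondegenerate, this map is fractional-linear but not affine. The bias therefore has exact order $(\widehat\pi_0-\pi_0)^2$. Theorem 3 shows that no estimator avoids either term.

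## 4 Sensitivity analysis under unbounded tilts

### 4.1 Assumptions on the outcome law

From now on $Y\in[0,1]$. For a law $Q$, let $y_-$ and $y_+$ be the smallest and largest points of its support, and put
$$G_+(t)=Q[y_+-t,y_+],\qquad G_-(t)=Q[y_-,y_-+t].$$
For $\alpha\ge1$, let $\mathcal Q(\alpha,\kappa)$ consist of the laws with $y_+-y_-\ge\kappa$ and
$$G_\pm(t)\ge\kappa(t/s)^\alpha G_\pm(s),\qquad 0<t\le s\le1. \tag{2}$$
Taking $s=1$ gives $G_\pm(t)\ge\kappa t^\alpha$.

With $\alpha=1$ and a suitable $\kappa$, the class contains laws with atoms at both endpoints and densities bounded above and below on an interval. A density that vanishes like the distance to an endpoint raised to the power $\alpha-1$ has exponent $\alpha$.

**Assumption 4 (Endpoints).** All true and fitted conditional laws belong to $\mathcal Q(\alpha,\kappa)$.

The endpoints are unknown and may depend on $X$. The fitted endpoints need not equal the true ones. We measure the error of the fit by
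$$\Delta(Q,\widehat Q)=\sup_A\big|Q(A)^{1/2}-\widehat Q(A)^{1/2}\big|,$$
where $A$ ranges over all half-lines.

**Assumption 5 (Outcome error).** $\|\Delta(Q_s,\widehat Q_s)\|=O_P(\varepsilon_Y)$ for $s=0,1$, where $\varepsilon_Y\to0$.

**Remark 2 (Fitting the outcome law).** The metric $\Delta$ is bounded by the Hellinger distance, and it does not require a density. An arbitrary fit can be replaced by a nearest member of $\mathcal Q(\alpha,\kappa)$, which at most doubles its error. A measurable nearest member exists because the class is weakly compact and $\Delta$ is weakly lower semicontinuous (Bertsekas and Shreve, 1978, Proposition 7.33). For example, if $X$ takes finitely many values, empirical distribution functions give $\varepsilon_Y^2=N^{-1}\log N$ by the relative deviation inequality for half-lines (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

### 4.2 A truncated estimator and its uniform expansion

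We make two changes to (1).

1. Replace $\gamma$ by $\gamma^\Lambda$, obtained by truncating each coordinate to $[-\Lambda,\Lambda]$.
2. In $\widehat\psi_s$, replace $Y$ by $Y^\circ$, its nearest point in the fitted interval $[\widehat y_-,\widehat y_+]$.

In the rest of the paper, except in the proof of Theorem 1, $\widehat Z_\gamma$ and $\widehat\tau(\gamma)$ denote these truncated versions. One fit of the nuisance functions serves for all $\gamma$.

**Theorem 2 (Uniform efficient expansion).** *Let $1\le\alpha<2$ and $\beta=(2-\alpha)/4$. Suppose Assumptions 1–5 hold, and let $\Lambda=\Lambda_N\ge1$ satisfy $\Lambda^\alpha\varepsilon_Y^2=O(1)$.*

*(a) We have*
$$\sup_{\gamma\in\mathcal G}|\widehat\tau(\gamma)-\tau(\gamma^\Lambda)-\mathbb P_N\phi_{\gamma^\Lambda}|=O_P\{\Lambda^{\alpha-1}\varepsilon_Y^2+\Pi(\varepsilon_Y)\}+o_P(N^{-1/2}).$$

*(b) If $\Lambda\to\infty$, then*
$$\sup_{\gamma\in\mathcal G}|\widehat\tau(\gamma)-\tau(\gamma)-\mathbb P_N\phi_\gamma|=O_P\{\Lambda^{-1}+\Pi(\varepsilon_Y)\}+o_P(N^{-1/2}).$$

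*(c) If $N^{1/2}/\Lambda\to0$ and $\Pi(\varepsilon_Y)=o(N^{-1/2})$, then $N^{1/2}(\widehat\tau-\tau)$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight centered Gaussian process $\mathbb G$ with covariance $E(\phi_\gamma\phi_{\gamma'})$.*

The choice $\Lambda=\varepsilon_Y^{-2/\alpha}$ makes the outcome term in (b) equal to $\varepsilon_Y^{2/\alpha}$. A sequence $\Lambda$ as in (c) exists exactly when
$$\varepsilon_Y=o(N^{-\alpha/4}).$$
The condition on $\Pi$ then holds whenever the propensity errors are $o(N^{-1/4})$. The choice $\Lambda=N^{1/2}\log N$, which does not involve $\alpha$, works at the cost of a logarithmic factor in the required rate. At every $\gamma$, the limiting variance is the efficiency bound.

The intuition is that a tilt of size $u$ sees only a window of width $1/u$ at an endpoint. The window has probability at least of order $u^{-\alpha}$, while the tilted mean can move by only about $1/u$. The outcome score thus has variance at most of order $u^{\alpha-2}$, and the second-order bias is at most of order $u^{\alpha-1}\Delta^2$.

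**Remark 3 (Why truncate).** Take $\gamma=(\lambda,0,0)$. If an observed control outcome $Y_i$ exceeds its fitted upper endpoint, then $\widehat g_\lambda(Y_i)\to\infty$ as $\lambda\to\infty$. Outcomes below the endpoint have $\widehat g_\lambda\to0$, and outcomes at the endpoint have $\widehat g_\lambda\ge0$. So the untruncated estimator tends to $-\infty$, although $|\tau|\le1$.

### 4.3 Optimality

Let $X\in[0,1]^d$ and fix radii $\varepsilon_S,\varepsilon_0,\varepsilon_1,\varepsilon_Y\in(0,1]$. Given nonrandom fits satisfying Assumptions 1 and 4, consider all laws $P$ that satisfy the same assumptions and whose errors in Assumptions 3 and 5 are at most these radii. Define
$$\mathfrak M_N=\sup_{\rm fits}\ \inf_{\widetilde\tau}\ \sup_P\ E_P\sup_{\gamma\in\mathcal G}|\widetilde\tau(\gamma)-\tau(\gamma)|,$$
where $\widetilde\tau$ may use both the data and the fits.

**Theorem 3 (Minimax risk at every tilt strength).** *Let $1\le\alpha<2$, $\beta=(2-\alpha)/4$, $\kappa\le1/(4\alpha)$ and $L\in[1,\infty]$. Suppose $\mathcal G$ satisfies Assumption 2, takes values in $[-L,L]^3\cap\mathbb R^3$, and contains all constants in that set. Then*
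$$\mathfrak M_N\asymp N^{-1/2}+\min\{L^{\alpha-1}\varepsilon_Y^2,\ \varepsilon_Y^{2/\alpha}\}+\varepsilon_0^2+\varepsilon_S(\varepsilon_0+\varepsilon_Y)+\varepsilon_1\varepsilon_Y,$$
*with constants depending only on $\alpha$, $\kappa$ and $J(1)$. The estimator $\widehat\tau$ with $\Lambda=\min(L,\varepsilon_Y^{-2/\alpha})$, clipped to $[-1,1]$, attains this rate.*

In particular, the exponent $\alpha/4$ cannot be lowered when only the accuracy of the fits is known. The restriction on $\alpha$ is necessary even without covariates.

**Theorem 4 (The threshold $\alpha=2$).** *Let $\alpha\ge2$ and $\kappa\le1/(4\alpha)$. Suppose there are no covariates, all propensities are known to equal $1/2$, $Q_1$ is known, and $Q_0\in\mathcal Q(\alpha,\kappa)$ is unknown. For large $N$, every estimator satisfies*
$$\sup_{Q_0}E\sup_{\lambda\ge1}|\widetilde\tau(\lambda,0,0)-\tau(\lambda,0,0)|\gtrsim\begin{cases}(N^{-1}\log\log N)^{1/2},&\alpha=2,\\ N^{-1/\alpha},&\alpha>2.\end{cases}$$

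By Remark 2, Theorem 2(c) applies to this model whenever $\alpha<2$. The threshold is therefore exact.

## 5 Calibrating sensitivity parameters after seeing the data

Let $\xi_1,\dots,\xi_N$ be independent uniform random signs, independent of the data. Put $\widehat\phi_\gamma=\{\widehat Z_\gamma-S\widehat\tau(\gamma)\}/\mathbb P_NS$. For $\delta\in(0,1)$, let $\widehat z$ be the conditional $(1-\delta)$-quantile, given the data, of
$$\sup_{\gamma\in\mathcal G}\Big|N^{-1/2}\sum_i\xi_i\widehat\phi_\gamma(V_i)\Big|.$$

**Corollary 1 (Simultaneous band).** *Under the conditions of Theorem 2(c),*
$$P\{|\widehat\tau(\gamma)-\tau(\gamma)|\le\widehat zN^{-1/2}\text{ for all }\gamma\in\mathcal G\}\to1-\delta .$$

The band covers $\tau(\widehat\gamma)$ for any data-dependent $\widehat\gamma\in\mathcal G$, including a value chosen by the calibration of GZY. The set of $\gamma$ at which the band contains zero covers all tipping points at once.

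If $\mathcal G$ contains all constants, the band also gives a root-$N$ interval for
$$\inf_{\gamma\in\mathcal G}\tau(\gamma)=E\{\pi_1\mu_1(0)+(1-\pi_1)y_-(Q_1)-y_+(Q_0)\mid S=1\},$$
where $\mu_1(0)$ is the mean of $Q_1$. This is a worst-case bound in the sense of Manski (1990), with unknown conditional supports. The infimum is approached as $\gamma_S\to\infty$ and $\gamma_1\to-\infty$.

## 6 Discussion

For bounded outcomes with $\alpha<2$, one nuisance fit and one critical value support efficient inference over a whole unbounded class of sensitivity functions. The cost of strong tilts is determined exactly by the endpoint exponent.

Several limits remain. Unbounded outcomes are covered only for bounded tilts, through Theorem 1; with unbounded support the target itself diverges as the tilt grows. The optimality in Theorem 3 concerns black-box fits, and smoothness could permit faster rates. The best truncation level depends on $\varepsilon_Y$, and we have not studied adaptive tuning or finite-sample performance.

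## Appendix: Proofs

### A.1 Preliminaries

We condition on the training folds when bounding fitted quantities. Write $\mathbb G_n=n^{1/2}(\mathbb P_n-P)$.

**Lemma 1.** *Suppose $F\in L_2(P)$ and, for all relevant $\gamma,\gamma'\in\mathbb R^3$,*
$$|f(V;\gamma)|\le F(V),\qquad |f(V;\gamma)-f(V;\gamma')|\le F(V)|\rho(\gamma)-\rho(\gamma')|. \tag{3}$$
*Then $\mathcal F=\{f(V;\gamma(X)):\gamma\in\mathcal G\}$ is Donsker. If $F_0\le F$ is an envelope of $\mathcal F$, then for every $\eta\in(0,1]$,*
$$E\sup_{\mathcal F}|\mathbb G_nf|\lesssim J(\eta)(\|F\|+\|F_0\|/\eta).$$

*Proof.* Let $\nu$ be finitely supported, and let $\nu'$ be the covariate marginal of $F^2\nu/\nu F^2$. By (3),
$$\mathcal N(v\|F\|_\nu,\mathcal F,L_2(\nu))\le\mathcal N(v,\rho\circ\mathcal G,L_2(\nu')).$$
A pointwise measurable class with a square-integrable envelope and a finite uniform entropy integral is Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.2).

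Symmetrization and Dudley's entropy bound give
$$E\sup_{\mathcal F}|\mathbb G_nf|\lesssim E\big[\|F\|_{\mathbb P_n}J(\|F_0\|_{\mathbb P_n}/\|F\|_{\mathbb P_n})\big].$$
Since $J$ is increasing and concave with $J(0)=0$, we have $J(x)\le J(\eta)(1+x/\eta)$. Jensen's inequality completes the proof. ∎

Let fold $j$ have size $N_j$, empirical measure $\mathbb P^{(j)}$ and fitted function $\widehat Z^{(j)}$. Then
$$(\mathbb P_NS)(\widehat\tau-\tau)=P(S=1)\mathbb P_N\phi+\sum_j\frac{N_j}N\Big\{(\mathbb P^{(j)}-P)(\widehat Z^{(j)}-Z)+P(\widehat Z^{(j)}-Z)\Big\}.$$
Suppose that

- **(i)** $Z$ and $\widehat Z$ satisfy (3) with $\|F\|=O_P(1)$;
- **(ii)** $\|\sup_{\mathcal G}|\widehat Z_\gamma-Z_\gamma|\|=o_P(1)$.

Apply Lemma 1 to $Z$ and to each $\widehat Z^{(j)}-Z$, letting $N\to\infty$ and then $\eta\to0$. Since $\mathbb P_NS=P(S=1)+O_P(N^{-1/2})$, we obtain
$$\sup_{\mathcal G}|\widehat\tau-\tau-\mathbb P_N\phi|=O_P\Big(\max_j\sup_{\mathcal G}|P(\widehat Z^{(j)}-Z)|\Big)+o_P(N^{-1/2}). \tag{4}$$

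For the bias, let $\bar\psi_s=E(\widehat\psi_s\mid X,S=s)$. Because $E(\psi_s\mid X,S=s)=0$,
$$E(\widehat Z-Z\mid X)=\pi_S\{(\widehat m_1+\bar\psi_1-m_1)-(\widehat m_0+\bar\psi_0-m_0)\}-(1-\pi_S)(\widehat q_S-q_S)\bar\psi_0. \tag{5}$$

### A.2 Proof of Theorem 1

Constants in this proof may depend on $\kappa$, $\Lambda$ and $C_0$. For the control arm, let
$$T(y)=(e^{\lambda y},e^{\theta y},e^{(\lambda+\theta)y},ye^{\lambda y},ye^{(\lambda+\theta)y}),\qquad \zeta=QT.$$
Then $m=\Phi(\pi,\zeta)$, where
$$\Phi(\pi,\zeta)=\frac{\pi\zeta_2\zeta_4+(1-\pi)\zeta_5}{\pi\zeta_1\zeta_2+(1-\pi)\zeta_3},\qquad \psi=(R-\pi)\partial_\pi\Phi+\frac R\pi\,\partial_\zeta\Phi\cdot\{T(Y)-\zeta\}.$$
The moment condition bounds $\zeta$. It also bounds $\zeta_1,\zeta_2,\zeta_3$ away from zero, since $c(u)c(-u)\ge1$. Thus $\Phi$ is smooth on a compact convex set containing all true and fitted arguments. We have
$$\bar\psi_0=(\pi-\widehat\pi)\partial_\pi\widehat\Phi+(\pi/\widehat\pi)\,\partial_\zeta\widehat\Phi\cdot(\zeta-\widehat\zeta),$$
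so Taylor's theorem gives
$$|\bar\psi_0|\lesssim|\widehat\pi_0-\pi_0|+M_\gamma,\qquad|\widehat m_0+\bar\psi_0-m_0|\lesssim|\widehat\pi_0-\pi_0|^2+M_\gamma^2.$$

In the treated arm, $m+\psi=RY+(1-R)\mu(\theta)+R(1-\pi)g_\theta(Y)/\pi$. Hence
$$\widehat m_1+\bar\psi_1-m_1=\{\mu(\theta)-\widehat\mu(\theta)\}\Big\{\frac{\pi(1-\widehat\pi)c(\theta)}{\widehat\pi\,\widehat c(\theta)}-(1-\pi)\Big\}=O\{M_\gamma^2+M_\gamma|\widehat\pi_1-\pi_1|\}.$$
By (5) and the Cauchy–Schwarz inequality, the bias is $O_P\{\varepsilon_M^2+\Pi(\varepsilon_M)\}$, uniformly over $\mathcal G$.

Put $F=C(1+Re^{(2\Lambda+1)|Y|})$, which has a bounded second moment given $X$. The formulas above show that $Z$, $\widehat Z$ and their derivatives in $\gamma$ are bounded by $F$. Since $\rho$ is bi-Lipschitz on $[-\Lambda,\Lambda]$, condition (i) holds after enlarging $C$. Also, $|\widehat Z_\gamma-Z_\gamma|$ is at most a constant times $F$ times the sum of $M_\gamma$ and the absolute propensity errors. This gives (ii), and (4) proves the theorem. ∎

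### A.3 Proof of Theorem 2

Constants now depend only on $\alpha$ and $\kappa$. The reflection $y\mapsto1-y$, together with reversing the signs of all tilts, preserves the setting. We may therefore take $u\ge0$ in single-tilt statements and $\lambda\ge0$ in nested ones. We write $G=G_+$.

#### A.3.1 Tilted laws near an endpoint

**Lemma 2.** *Let $Q\in\mathcal Q(\alpha,\kappa)$ with $\alpha\ge1$. Let $u\ge0$, $t=1/\langle u\rangle$, and $U=y_+-y$ for $y\in[0,y_+]$.*

*(a) $0\le y_+-\mu(u)\lesssim t$ and $0\le\mu'(u)\lesssim t^2$.*

*(b) Each of $w_u$, $t|\partial_yw_u|$, $|\partial_yg_u|$, $|g_u|/t$ and $|\partial_ug_u|/t^2$ is $\lesssim e^{-U/(2t)}/G(t)$.*

*(c) If $\pi\in[\kappa,1-\kappa]$ and $\lambda\theta\le0$, then $\omega\lesssim e^{-c_1\min(|\lambda|,|\theta|)}$ for a constant $c_1>0$.*

*Proof.* Condition (2) implies
$$G(t)\ge\kappa t^\alpha,\qquad G(s)\le\kappa^{-1}(1+s/t)^\alpha G(t)\quad(s\ge0). \tag{6}$$
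Since $Qe^{-uU}\ge e^{-1}G(t)$ and $e^{-uU}\le e\cdot e^{-U/t}$, we have $w_u\lesssim e^{-U/t}/G(t)$. For $j=1,2$,
$$Q(U^je^{-U/t})\le\sum_{i\ge1}(it)^je^{1-i}G(it)\lesssim t^jG(t).$$
This proves (a), because $\mu'$ is the tilted variance.

Part (b) follows from $|y-\mu(u)|\lesssim t+U$ and the identities
$$\partial_yw_u=uw_u,\qquad\partial_yg_u=\{1+u(y-\mu)\}w_u,\qquad\partial_ug_u=\{(y-\mu)^2-\mu'\}w_u.$$

For (c), note that $y_+-\mu(0)\ge(\kappa/2)G_-(\kappa/2)\ge c_2$ for a constant $c_2>0$. By the symmetry of $D$ in $(\lambda,\theta)$ and reflection, assume $0\le\lambda\le-\theta$. For $u\in[0,\lambda]$ we have $\mu(\theta+u)\le\mu(0)\le y_+-c_2$. Thus (a) gives $D\le-c_2\lambda+C\log\langle\lambda\rangle$. Finally, $\omega\lesssim e^D$. ∎

For $\lambda\ge0$, Lemma 2 leaves two cases.

- **(A)** If $\theta\ge-\lambda/2$, then $\langle\lambda+\theta\rangle\gtrsim\langle\lambda\rangle$ and $|a|\lesssim\langle\lambda\rangle^{-1}$.
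- **(B)** If $\theta<-\lambda/2$, then $\omega\lesssim e^{-c_1\lambda/2}$.

In both cases,
$$|B|\le\omega|a|\lesssim\langle\lambda\rangle^{-1},\qquad\omega\langle\lambda+\theta\rangle^{-v}\lesssim\langle\lambda\rangle^{-v}\quad(0\le v\le1). \tag{7}$$

#### A.3.2 The second-order remainder

Fix $Q,\widehat Q\in\mathcal Q(\alpha,\kappa)$ and put $\Delta=\Delta(Q,\widehat Q)$. Let $Q^\circ$ be the law of $Y^\circ$ when $Y\sim Q$. Applying the definition of $\Delta$ to half-lines beyond the endpoints gives
$$|y_\pm-\widehat y_\pm|\lesssim\Delta^{2/\alpha},\qquad Q(Y\ne Y^\circ)\le2\Delta^2. \tag{8}$$
For instance, if $y_+>\widehat y_+$, then $(\widehat y_+,\infty)$ has $\widehat Q$-mass zero and $Q$-mass at least $\kappa\{(y_+-\widehat y_+)/2\}^\alpha$.

**Lemma 3 (One tilt).** *For every real $u$,*
$$|\mu(u)-\widehat\mu(u)-Q^\circ\widehat g_u|\lesssim\Delta^2\langle u\rangle^{\alpha-1},$$
$$|\mu(u)-\widehat\mu(u)|\lesssim\Delta\langle u\rangle^{\alpha/2-1}+\Delta^2\langle u\rangle^{\alpha-1}.$$

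*Proof.* Let $u\ge0$, $t=1/\langle u\rangle$ and $r=\Delta t^{-\alpha/2}$. The two claimed bounds are $tr^2$ and $t(r+r^2)$. For smooth $f$,
$$(Q^\circ-\widehat Q)f=\int_{\widehat y_-}^{\widehat y_+}f'(y)\{Q[y,\infty)-\widehat Q[y,\infty)\}\,dy.$$
At $y=\widehat y_+-s$, the term in braces is at most $2\Delta\widehat G(s)^{1/2}+\Delta^2$ in absolute value. Take $f=\widehat g_u$ and $f=t\widehat w_u$. Lemma 2(b) and (6) give
$$|Q^\circ\widehat g_u|+t|Q^\circ\widehat w_u-1|\lesssim\frac1{\widehat G(t)}\int_0^\infty e^{-s/(2t)}\{\Delta\widehat G(s)^{1/2}+\Delta^2\}\,ds\lesssim t(r+r^2). \tag{9}$$
So the second claim follows from the first. Let $r_0\le1$ be a small constant.

*Case $r\ge r_0$.* By Lemma 2(a) and (8),
$$|\mu(u)-\widehat\mu(u)|\lesssim t+\Delta^{2/\alpha}=t(1+r^{2/\alpha})\lesssim tr^2,$$
where we used $\alpha\ge1$. Together with (9), this proves the first claim.

*Case $r<r_0$.* Now $|y_+-\widehat y_+|\lesssim t$. Hence $\widehat w_u\lesssim t^{-\alpha}$ and $|\widehat g_u|\lesssim t^{1-\alpha}$ on all of $[0,\max(y_+,\widehat y_+)]$. By (8),
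$$|(Q-Q^\circ)\widehat g_u|+t|(Q-Q^\circ)\widehat w_u|\lesssim\Delta^2t^{1-\alpha}=tr^2.$$
It follows that $|Q\widehat g_u|\lesssim tr$ and $|Q\widehat w_u-1|\lesssim r$. Choose $r_0$ so that $Q\widehat w_u\ge1/2$. The exact identity $Q\widehat g_u=(Q\widehat w_u)\{\mu(u)-\widehat\mu(u)\}$ then gives $|\mu(u)-\widehat\mu(u)-Q\widehat g_u|\lesssim tr^2$. Replacing $Q\widehat g_u$ by $Q^\circ\widehat g_u$ costs $O(tr^2)$. ∎

**Lemma 4 (Nested tilts).** *Let $1\le\alpha<2$, $\Lambda\ge1$ and $|\lambda|,|\theta|\le\Lambda$. Put $h=|\widehat\pi-\pi|$ and $A=\Lambda^{\alpha-1}\Delta^2$, and let*
$$\bar\psi=\frac\pi{\widehat\pi}Q^\circ\widehat k-\widehat B\frac{\pi-\widehat\pi}{\widehat\pi(1-\widehat\pi)}.$$
*Then $|\bar\psi|\lesssim h+\Delta+A$ and $|m-\widehat m-\bar\psi|\lesssim A+h^2$. If $\lambda=0$, the last bound can be replaced by $A+h\Delta$.*

*Proof.* Let $\lambda\ge0$, $t=1/\langle\lambda\rangle$ and $r=\Delta t^{-\alpha/2}$. Then $tr\le\Delta$ and $tr^2\lesssim A$. Define
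$$\eta(u)=\mu(u)-\widehat\mu(u),\qquad z=\operatorname{logit}\omega-\operatorname{logit}\widehat\omega,\qquad\ell=(1-\widehat\omega)\eta(\lambda)+\widehat\omega\,\eta(\lambda+\theta).$$
For $|u|\le2\Lambda$, Lemma 3 gives $Q^\circ\widehat g_u=\eta(u)+O(A)$ and $|\eta(u)|\lesssim\Delta\langle u\rangle^{\alpha/2-1}+A$. The integral of $\langle u\rangle^{\alpha/2-1}$ over any interval of length $\lambda$ is $O(t^{-\alpha/2})$. Using the integral formula for $D$, and then (7), we get
$$|D-\widehat D|\lesssim r+A/t,\qquad|z|\lesssim h+r+A/t, \tag{10}$$
$$|\ell|+\widehat\omega|a-\widehat a|\lesssim tr+A. \tag{11}$$

Since $|\widehat B|\lambda\lesssim1$,
$$Q^\circ\widehat k=\ell+\widehat B(D-\widehat D)+O(A)=O(\Delta+A).$$
This proves the bound on $\bar\psi$. Expanding the logit also gives
$$\bar\psi=\ell+\widehat Bz+O(A+h\Delta+h^2),$$
and $h\Delta\le h^2+A$. On the other hand, $m-\widehat m=\ell+(\omega-\widehat\omega)a$ exactly. It remains to show that
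$$\mathcal E=(\omega-\widehat\omega)a-\widehat Bz=O(A+h^2).$$

*Case $|z|\le1$.* Taylor's theorem for the logistic function gives $|\omega-\widehat\omega|\lesssim\widehat\omega|z|$ and
$$|\omega-\widehat\omega-\widehat\omega(1-\widehat\omega)z|\lesssim\widehat\omega(1-\widehat\omega)z^2.$$
By (7) and (11),
$$|\mathcal E|\lesssim|z|\,\widehat\omega|a-\widehat a|+|\widehat B|z^2\lesssim t(z^2+r^2)+A.$$
From (10) and $|z|\le1$ we have $z^2\lesssim h^2+r^2+A/t$. Thus $|\mathcal E|\lesssim h^2+A$.

*Case $|z|>1$.* By (10), $1\lesssim h^2+r^2+A/t$. Hence $t\lesssim h^2+A$, and also $tr\le t+tr^2\lesssim h^2+A$. By (7), (10) and (11),
$$|\mathcal E|\le\omega|a|+\widehat\omega|\widehat a|+\widehat\omega|a-\widehat a|+|\widehat Bz|\lesssim t+tr+A\lesssim h^2+A.$$

Finally, let $\lambda=0$. Then $\omega=1-\pi$, $\widehat\omega=1-\widehat\pi$ and $D=\widehat D=0$, so
$$m-\widehat m-\bar\psi=(\ell-Q^\circ\widehat k)+(1-\pi/\widehat\pi)Q^\circ\widehat k+(\widehat\pi-\pi)(a-\widehat a)=O(A+h\Delta).\qquad∎$$

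Lemma 4 holds at each covariate value, uniformly in the tilts. Substituting it into (5) and applying the Cauchy–Schwarz inequality gives
$$\sup_\gamma|P(\widehat Z_\gamma-Z_{\gamma^\Lambda})|=O_P\{\Lambda^{\alpha-1}\varepsilon_Y^2+\Pi(\varepsilon_Y)\}. \tag{12}$$
The supremum here is over all measurable functions $\gamma$.

#### A.3.3 Regularity in the sensitivity parameters

Write $\dot g_u=\partial_ug_u$. For $y\in[y_-,y_+]$, define
$$H(y)=\sup_{|u|\le2\Lambda}\{\langle u\rangle^\beta|g_u(y)|+\langle u\rangle^{1+\beta}|\dot g_u(y)|\},$$
and let $\widehat H$ be its fitted version.

**Lemma 5 (Envelope).** *$Q^\circ\widehat H^2\lesssim1+\Lambda^\alpha\Delta^2$. Also $QH^2\lesssim1$, even for $\Lambda=\infty$.*

*Proof.* Let $t_j=2^{-j}$ and $\widehat U=\widehat y_+-Y^\circ$. Consider $u\ge0$ with $1/\langle u\rangle\in(t_j/2,t_j]$. By Lemma 2(b) and (6), the fitted expression in braces is at most a constant times
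$$H_j=t_j^{1-\beta}e^{-\widehat U/(2t_j)}/\widehat G(t_j).$$
Only indices with $t_j\ge1/\langle2\Lambda\rangle$ occur.

We have $Q(\widehat U\le s)\le2\widehat G(s)+2\Delta^2$. Integrating against $t_j^{-1}e^{-s/t_j}\,ds$ and using (6) gives $Qe^{-\widehat U/t_j}\lesssim\widehat G(t_j)+\Delta^2$. Since $2-\alpha=4\beta$,
$$Q^\circ H_j^2\lesssim t_j^{2-2\beta-\alpha}(1+t_j^{-\alpha}\Delta^2)\lesssim t_j^{2\beta}(1+\Lambda^\alpha\Delta^2).$$
Sum over $j$, and treat $u<0$ by reflection. For the second claim, take $\widehat Q=Q$ and sum over all $j\ge0$. ∎

**Lemma 6 (Derivatives).** *For $|\lambda|,|\theta|\le\Lambda$ and $y\in[y_-,y_+]$,*
$$|\partial_\lambda m|+|\partial_\lambda B|\lesssim\langle\lambda\rangle^{-2},\qquad|\partial_\lambda k|\lesssim\langle\lambda\rangle^{-1-\beta}H,$$
$$|\partial_\theta m|+|\partial_\theta B|\lesssim\langle\theta\rangle^{-2},\qquad|\partial_\theta k|\lesssim\langle\theta\rangle^{-1-\beta}H.$$

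*Proof.* Let $\lambda\ge0$, $v=\omega(1-\omega)$ and $\tilde a=\mu(\lambda+\theta)-\mu(\theta)$. Then $\partial_\lambda D=a$, $\partial_\theta D=\tilde a$ and $|I|\lesssim\langle\lambda\rangle^{1-\beta}H$.

*Step 1: derivatives in $\lambda$.* Direct differentiation gives
$$\begin{aligned}
\partial_\lambda m&=(1-\omega)\mu'(\lambda)+\omega\mu'(\lambda+\theta)+Ba,\\
\partial_\lambda B&=(1-2\omega)Ba+v\{\mu'(\lambda+\theta)-\mu'(\lambda)\},\\
\partial_\lambda k&=(1-\omega)\dot g_\lambda+\omega\dot g_{\lambda+\theta}+2B(g_{\lambda+\theta}-g_\lambda)+I\,\partial_\lambda B.
\end{aligned}$$
In case (A), each term has the claimed size by Lemma 2(a) and the definition of $H$. In case (B), the same is true of $(1-\omega)\mu'(\lambda)$ and $(1-\omega)\dot g_\lambda$. Every other term is $O(\omega\langle\lambda\rangle)$, multiplied by $H$ in the last line, and $\omega\lesssim e^{-c_1\lambda/2}$.

*Step 2: derivatives in $\theta$.* Here
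$$\begin{aligned}
\partial_\theta m&=\omega\mu'(\lambda+\theta)+B\tilde a,\\
\partial_\theta B&=(1-2\omega)B\tilde a+v\mu'(\lambda+\theta),\\
\partial_\theta k&=\omega\dot g_{\lambda+\theta}+v\tilde a(g_{\lambda+\theta}-g_\lambda)+B(g_{\lambda+\theta}-g_\theta)+I\,\partial_\theta B.
\end{aligned}$$

First suppose $\theta\ge0$ or $\theta\le-2\lambda$. The points $\theta+u$ with $0\le u\le\lambda$ then lie on one side of zero and satisfy $\langle\theta+u\rangle\gtrsim\langle\theta\rangle$. Moreover $\langle\lambda+\theta\rangle\gtrsim\langle\lambda\rangle$. By Lemma 2(a),
$$|\tilde a|\lesssim\min\{\lambda\langle\theta\rangle^{-2},\langle\theta\rangle^{-1}\}\le\langle\lambda\rangle^\beta\langle\theta\rangle^{-1-\beta}.$$
With (7), this gives $|B\tilde a|\lesssim\langle\theta\rangle^{-2}$, and hence the bounds for $m$ and $B$. For $k$, the term $\omega\dot g_{\lambda+\theta}$ has the claimed size, and
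$$|\tilde a|(|g_{\lambda+\theta}|+|g_\lambda|)+|IB\tilde a|\lesssim|\tilde a|\langle\lambda\rangle^{-\beta}H,$$
$$|B(g_{\lambda+\theta}-g_\theta)|\lesssim|B|\lambda\langle\theta\rangle^{-1-\beta}H,\qquad|I|\mu'(\lambda+\theta)\lesssim\langle\lambda+\theta\rangle^{-1-\beta}H.$$
Each right-hand side is $O(\langle\theta\rangle^{-1-\beta}H)$.

Now suppose $-2\lambda<\theta<0$. Then $\omega\lesssim e^{-c_1|\theta|/2}$ by Lemma 2(c). All terms except $I\,\partial_\theta B$ are $O(\omega)$, multiplied by $H$ in the last line. Also
$$|I\,\partial_\theta B|\lesssim\omega\langle\lambda\rangle\{|a|+\mu'(\lambda+\theta)\}H.$$
This is $O(\omega H)$ in case (A). In case (B) we have $\lambda<2|\theta|$, so it is $O(\omega\langle\theta\rangle H)$. The exponential decay of $\omega$ proves the claim. ∎

#### A.3.4 Completion of the proof

We apply (4) with $Z_{\gamma^\Lambda}$ in place of $Z_\gamma$.

*Condition (i).* We have $\rho'(u)=\beta\langle u\rangle^{-1-\beta}$ and $|\rho|\le1$, and both $Z$ and $\widehat Z$ are bounded at $\gamma=0$. Truncation does not increase distances in the $\rho$ coordinates. Lemma 6 therefore gives (3) for $Z_\gamma$, $Z_{\gamma^\Lambda}$ and $\widehat Z_\gamma$, with
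$$F=C\{1+RH(Y)+R\widehat H(Y^\circ)\}.$$
Here $H$ and $\widehat H$ belong to the subject's own arm, and $H$ is taken with $\Lambda=\infty$. By Lemma 5, $\|F\|^2=O_P(1+\Lambda^\alpha\varepsilon_Y^2)=O_P(1)$.

*Condition (ii).* Fix $M\ge1$. By (3), a further truncation of the tilts at $M$ changes each function by $O(M^{-\beta}F)$.

For tilts bounded by $M$, the functions are Lipschitz in the propensities, in the values of $b$ and $c$, and in the outcome, with a constant $C_M$. Integration by parts bounds $|\widehat b-b|+|\widehat c-c|$ by $C_M\Delta$. By (8), $Y\neq Y^\circ$ has conditional probability at most $2\Delta^2$. Hence
$$\Big\|\sup_\gamma|\widehat Z_\gamma-Z_{\gamma^\Lambda}|\Big\|\lesssim M^{-\beta}\|F\|+C_M\,O_P(\varepsilon_S+\varepsilon_0+\varepsilon_1+\varepsilon_Y).$$
Letting $N\to\infty$ and then $M\to\infty$ proves (ii). Part (a) now follows from (4) and (12).

*Part (b).* Integrating the bounds for $m$ in Lemma 6 gives
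$$\sup_\gamma|\tau(\gamma)-\tau(\gamma^\Lambda)|\lesssim\Lambda^{-1}. \tag{13}$$
The class $\{Z_\gamma-Z_{\gamma^\Lambda}\}$ has envelope $O(\Lambda^{-\beta}F)$. Lemma 1 and (13) then give $\sup_{\mathcal G}|\mathbb P_N(\phi_\gamma-\phi_{\gamma^\Lambda})|=o_P(N^{-1/2})$. Since $\Lambda^{\alpha-1}\varepsilon_Y^2=O(\Lambda^{-1})$, part (b) follows from (a).

*Part (c).* The class $\{Z_\gamma\}$ is Donsker by Lemma 1, and $|\tau|\le1$. So $\{\phi_\gamma\}$ is Donsker, and (c) follows from (b). ∎

### A.4 Proof of Theorem 3

#### A.4.1 Upper bound

Use the given fits on the whole sample, and set the estimator to zero if $\mathbb P_NS=0$. The event $\{\mathbb P_NS<\kappa/2\}$ has probability $O(1/N)$, and the clipped loss is at most 2. Outside this event,
$$|\widehat\tau(\gamma)-\tau(\gamma^\Lambda)|\lesssim|(\mathbb P_N-P)\widehat Z_\gamma|+|(\mathbb P_N-P)S|+|P(\widehat Z_\gamma-Z_{\gamma^\Lambda})|.$$
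Since $\Lambda^\alpha\varepsilon_Y^2\le1$, Lemmas 1, 5 and 6 bound the expected supremum of the first two terms by a constant times $J(1)N^{-1/2}$. Bound (12) holds deterministically here.

If $\Lambda=L$, there is no truncation error. Otherwise (13) adds $O(\varepsilon_Y^{2/\alpha})$. In both cases $\Lambda^{\alpha-1}\varepsilon_Y^2$ equals the minimum in the theorem.

#### A.4.2 Lower bound

It suffices to bound $\mathfrak M_N$ below by each term separately, using constant $\gamma$.

*Step 1: a reference law.* Let $Q^*$ be the law of $Y=1-U$, where $P(U\le t)=t^\alpha$ for $t\in[0,1]$. It has $G_+(t)=t^\alpha$ and $t\le G_-(t)\le\alpha t$. Every law whose density relative to $Q^*$ lies in $[1/2,3/2]$ therefore belongs to $\mathcal Q(\alpha,\kappa)$. For such a law $Q$, the Hellinger bound gives $\Delta(Q,Q^*)\le\|dQ/dQ^*-1\|_{L_2(Q^*)}$.

Take the fitted propensities to be $1/2$ and both fitted outcome laws to be $Q^*$. Let $X$ be uniform, and let $\nu^*$ be the resulting law of $(S,R,RY)$ given $X$. For $Q^*f=0$ and $|f|\le1$, consider the perturbed law $(1+v)\nu^*$ with
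$$v=p(2S-1)+(2R-1)\{p_0(1-S)+p_1S\}+Rf(Y)\{\iota_0(1-S)+\iota_1S\}.$$
Under this law,
$$\pi_S=\frac{1+p}2,\qquad\pi_0=\frac12+\frac{p_0}{2(1-p)},\qquad\pi_1=\frac12+\frac{p_1}{2(1+p)},$$
$$\frac{dQ_0}{dQ^*}=1+\frac{\iota_0f}{1-p+p_0},\qquad\frac{dQ_1}{dQ^*}=1+\frac{\iota_1f}{1+p+p_1}.$$
Let $\Psi(v)$ be the value of $\pi_S(m_1-m_0)$ under the perturbed law, at a given $\gamma$.

*Step 2: a mixing bound.* Suppose both $(1\pm v)\nu^*$ satisfy the model constraints. We claim that
$$\mathfrak M_N\ge\tfrac12|\mathcal D(v)|,\qquad\mathcal D(v)=\Psi(v)+\Psi(-v)-2\Psi(0). \tag{14}$$
Divide the covariate space into $K$ pairs of cells of equal volume. Independently in each pair, assign $(1+v)\nu^*$ to a uniformly chosen cell and $(1-v)\nu^*$ to the other. Every resulting law has $P(S=1)=1/2$ and $\tau=\Psi(v)+\Psi(-v)$. The reference law has $\tau=2\Psi(0)$.

Given covariates that fall in distinct pairs, the mixture and the reference law assign the same distribution to the data. Their total variation distance is thus at most $N^2/K$. Le Cam's two-point argument, with $K\to\infty$, proves (14).

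*Step 3: the outcome term.* Let $\Gamma$ be a gamma variable with shape $\alpha$ and unit scale, and put $\sigma=E(\Gamma\mid\Gamma\le1)/2$. For $\lambda\ge1$, define
$$f_\lambda=1\{U\le\sigma/\lambda\}-(\sigma/\lambda)^\alpha,\qquad A_\lambda=Q^*(f_\lambda g^*_\lambda),\qquad W_\lambda=Q^*(f_\lambda w^*_\lambda).$$
Note that $Q^*f_\lambda^2\le\lambda^{-\alpha}$.

Under the $\lambda$-tilt of $Q^*$, the variable $\lambda U$ is distributed as $\Gamma$ given $\Gamma\le\lambda$. Its mean is at least $2\sigma$, so
$$A_\lambda\ge(\sigma/\lambda)P(\Gamma\le\sigma)\gtrsim1/\lambda.$$
The function $W_\lambda$ is continuous, and it is positive because the tilting weight is strictly decreasing in $U$. It tends to $P(\Gamma\le\sigma)$ as $\lambda\to\infty$. Hence $1\lesssim W_\lambda\le1$ on $[1,\infty)$.

For $|\iota|\le1/2$, the law $(1+\iota f_\lambda)Q^*$ has tilted mean
$$\mu^*(\lambda)+\frac{\iota A_\lambda}{1+\iota W_\lambda}. \tag{15}$$
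Take $\gamma=(\lambda,0,0)$ and $f=f_\lambda$, with $\iota_0=\iota$ the only nonzero coefficient. Then $|\mathcal D(v)|\ge\iota^2A_\lambda W_\lambda\gtrsim\iota^2/\lambda$. The choice
$$\lambda=\min(L,\varepsilon_Y^{-2/\alpha}),\qquad\iota=\varepsilon_Y\lambda^{\alpha/2}/2$$
satisfies the constraints. It gives $\mathfrak M_N\gtrsim\lambda^{\alpha-1}\varepsilon_Y^2$, which is the second term.

*Step 4: the propensity terms.* Take $f=Y-\mu^*(0)$, and put $V^*=Q^*f^2>0$ and $a^*=\mu^*(1)-\mu^*(0)>0$. Vary two coefficients $x,x'$ and set the rest to zero. If $\partial_x\partial_{x'}\Psi(0)\ne0$, then for small $x,x'$ the mean value theorem gives
$$|\mathcal D(x,x')-\mathcal D(x,-x')|\gtrsim|xx'|.$$
Choose each coefficient to be a small constant times its radius. Each row below has a nonzero mixed derivative at zero, so (14) gives the term in its last column.

| $\gamma$ | Coefficients | $\Psi$ | Term |
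|---|---|---|---|
| $(0,0,0)$ | $p,\iota_0$ | $-\dfrac{(1+p)\iota_0V^*}{2(1-p)}$ | $\varepsilon_S\varepsilon_Y$ |
| $(0,0,0)$ | $p_1,\iota_1$ | $\dfrac{\iota_1V^*}{2(1+p_1)}$ | $\varepsilon_1\varepsilon_Y$ |
| $(0,1,0)$ | $p,p_0$ | $-\dfrac{a^*(1+p)}4\Big(1-\dfrac{p_0}{1-p}\Big)$ | $\varepsilon_S\varepsilon_0$ |

Next take $\gamma=(1,1,0)$ and vary only $p_0$. Up to an additive constant, $\Psi=-a\omega/2$, where
$$\omega=\frac{(1-\pi_0)e^D}{\pi_0+(1-\pi_0)e^D}.$$
Both $a$ and $D$ are positive, because $\mu^*$ is strictly increasing. So $\Psi''(0)\ne0$, and (14) gives the term $\varepsilon_0^2$.

*Step 5: the sampling term.* Change the fit of $Q_1$ to $(1+f/2)Q^*$ on half of the covariate space, with $f$ as in Step 4. Let all fits be exact. Give that half probability $1/2$ or $1/2+N^{-1/2}/4$, keeping $X$ uniform within each half. The two laws have $\chi^2$-divergence at most $1/(4N)$, and their values of $\tau(0)$ differ by a constant times $N^{-1/2}$. Le Cam's argument gives $\mathfrak M_N\gtrsim N^{-1/2}$. ∎

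### A.5 Proof of Theorem 4

The construction of $Q^*$ and $f_\lambda$, formula (15), and the bounds on $A_\lambda$ and $W_\lambda$ hold for every $\alpha\ge1$. Replacing $Q_0=Q^*$ by $(1+\iota f_\lambda)Q^*$ gives a law of the sample whose Kullback–Leibler divergence from the reference is at most $N\iota^2\lambda^{-\alpha}$.

For $\alpha>2$, take $\iota=1/2$ and $\lambda=N^{1/\alpha}$. The divergence is at most $1/4$, and by (15) the targets differ by at least a constant times $N^{-1/\alpha}$. Le Cam's argument proves the claim.

For $\alpha=2$, fix a large constant $K$ and set
$$n=\Big\lfloor\frac{\log N}{4\log K}\Big\rfloor,\qquad\eta=\frac12\Big(\frac{\log n}N\Big)^{1/2},\qquad\lambda_j=K^j,\qquad Q^{(j)}=(1+\eta\lambda_jf_{\lambda_j})Q^*$$
for $1\le j\le n$. For large $N$ we have $\eta\lambda_j\le1/2$. Each divergence from the reference is at most $(\log n)/4$.

By (15), $\mu^{(j)}(\lambda_j)-\mu^*(\lambda_j)\gtrsim\eta$. Lemma 2(b) gives $|g^*_{\lambda_j}|\lesssim\lambda_j$. Since $Q^*g^*_{\lambda_j}=0$, for $i>j$ we have
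$$|\mu^{(i)}(\lambda_j)-\mu^*(\lambda_j)|\le2\eta\lambda_i\big|Q^*\big(1\{U\le\sigma/\lambda_i\}g^*_{\lambda_j}\big)\big|\lesssim\eta\lambda_j/\lambda_i\le\eta/K.$$
The implied constants do not depend on $K$. For large $K$, the $n$ target curves are therefore pairwise separated in supremum norm by a constant times $\eta$.

By Fano's inequality, any rule for identifying $j$ errs with average probability at least $3/4-\log2/\log n$. The risk is thus at least a constant times $\eta\asymp(N^{-1}\log\log N)^{1/2}$. ∎

### A.6 Proof of Corollary 1

The functions $\xi(\widehat Z_\gamma-Z_\gamma)$ have mean zero and satisfy (3). By Section A.3.4, their envelope is $o_P(1)$ in $L_2$. Lemma 1, applied within each fold, together with the uniform consistency of $\widehat\tau$, gives
$$\sup_{\mathcal G}\Big|N^{-1/2}\sum_i\xi_i\{\widehat\phi_\gamma(V_i)-\phi_\gamma(V_i)\}\Big|=o_P(1).$$
For a Donsker class of centered functions, the multiplier process with random signs converges conditionally, in probability, to the same Gaussian limit as the empirical process (van der Vaart and Wellner, 1996, Theorem 2.9.6). So the bootstrap supremum consistently estimates the law of $\sup_{\mathcal G}|\mathbb G|$.

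The process $\mathbb G$ is not zero. Indeed, in the treated arm $k=\pi g_0+(1-\pi)g_\theta$ and $g_\theta(y_-)\le0\le g_\theta(y_+)$, so $k(y_+)-k(y_-)\ge\kappa^2$. Hence $\phi_\gamma$ has positive variance.

The supremum norm of a nonzero tight centered Gaussian process has a continuous distribution function (Tsirelson, 1975). The conditional distribution function of the bootstrap supremum therefore converges to it uniformly, in probability. Combining this with Theorem 2(c) gives limiting coverage $1-\delta$. ∎
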